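# Sharp Modulus Exponents for Reliable LWE-Based Encrypted State Feedback of Slowly Sampled Single-Input Plants

Claude

*Autonomous unpublished manuscript*

**Abstract:** Park and Kogiso gave Lyapunov conditions under which LWE-based encrypted state feedback is asymptotically stable and free of overflow. This study determines how far the modulus required by those conditions can be reduced. We consider an unstable, controllable, invertible and nonresonant single-input plant of order $n\ge2$, whose input is held for $\ell$ steps. Encryption errors are worst-case. The state quantization gain is arbitrary if the plaintext and ciphertext moduli coincide, and otherwise ranges over a factor-two window scaled by the state norm. Let $S_j$ be the sum of the $j$ largest values of $\log_2|\lambda|$ over the plant eigenvalues, and let $h=\max_jS_j$. For almost every rotation of the state coordinates, the least modulus has
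$$\Big(h+\frac1n\sum_{j=1}^{n-1}\max\{S_j,0\}\Big)\ell+O(\log\ell)$$
bits as $\ell\to\infty$. This rate lies strictly between the data-rate bound $h$ and the rate of at least $2h$ that the Lyapunov conditions require. We also find the rate under exact decryption and, when $S_{n-1}>0$, in the worst coordinates.

## 1. Introduction

An encrypted controller lets a remote server close a feedback loop without seeing the signals or the gain [2]. Its arithmetic is modular, and the modulus is a central design parameter. In schemes based on Learning with Errors (LWE), a larger modulus lengthens the ciphertexts and calls for a larger lattice dimension. The resulting delay limits how often the plant can be sampled [3]. It is therefore useful to know the modulus that a given sampling period requires.

Existing studies give sufficient conditions. In [4], the zooming quantizer of [5] was combined with Paillier encryption, and the resolution of the gain was chosen from a Lyapunov stability radius. In [6], the modulus was chosen to cover only the range of the controller output. In [7], conditions for exact decryption were derived for a dynamic-key LWE scheme. The closest work is [1], where encryption errors are allowed to reach the plant. It gives ranges of a static gain $\gamma_0$ and a time-varying gain $\gamma_1$ for *reliability*, meaning asymptotic stability without overflow. Optimal design of these gains is left open there [1, Remark 6].

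Less is known about necessity. The data-rate theorem [8] and the limits for sector-bounded errors [9, 10] depend on the plant only through the product of its unstable eigenvalues. They do not account for the need to encode the gain as an integer vector. Methods for shortening controller coefficients, such as [11], give upper bounds. Lower bounds on coefficient length have been proved for specially constructed static output-feedback problems [12]. To our knowledge, matching bounds on the modulus of encrypted state feedback have not been published.

This study provides such bounds for long sampling periods. The main idea is that the stabilizing gains form a thin box whose side lengths are given by partial products of the eigenvalues. A Lyapunov radius sees only the shortest side. However, the encoded gain only has to point toward the box, because the decoder supplies its scale. Its least length is therefore governed by a solid angle, and this length multiplies the precision needed for the state.

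For the plants and encoders specified in Section 3, the contributions are as follows.

(i) We determine the growth rate of the least modulus for almost every coordinate rotation, with and without exact decryption. The rate is not a function of the product of the unstable eigenvalues, and stable eigenvalues can affect it.

(ii) We bound the rate for every rotation, and show that the upper bound is attained when $S_{n-1}>0$.

(iii) We prove that the conditions of [1] miss the rate in (i) for every choice of gain and Lyapunov matrices.

## 2. Preliminaries

### 2.1 Notations

Logarithms have base two, $a^+:=\max\{a,0\}$, and $\lceil\cdot\rfloor$ is entrywise rounding. The norms $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the Euclidean, sum and maximum norms. Gains are row vectors. The Mahler measure of a matrix is $M(A):=\prod_i\max\{1,|\lambda_i(A)|\}$. "Almost every" rotation refers to the Haar probability measure on $SO(n)$. A set is *residual* if it contains a countable intersection of dense open sets.

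### 2.2 LWE-Based Encryption Scheme

The scheme of [1] has a plaintext modulus $t$ and a ciphertext modulus $q\ge t$, both powers of two. We need only its input-output behavior [1, proof of Lemma 2]. In the absence of overflow, the encrypted product of an integer row $\check F$ and an integer column $\check x$ decrypts to
$$v=\check F\check x+\Big\lceil\frac tq e\Big\rfloor,\qquad e=\check F\omega+\zeta. \tag{1}$$
Here $\omega\in\mathbb Z^n$ comes from encrypting the state, and $\zeta\in\mathbb Z$ from encrypting the gain. As in [1], these errors are treated as arbitrary within bounds:
$$\|\omega\|_\infty\le K,\qquad|\zeta|\le L. \tag{2}$$
In [1], $K=\kappa\sigma$ is a tail bound on the Gaussian noise. The second bound is $L=nK(n_{\rm LWE}+1)d\nu$, where $n_{\rm LWE}$ is the lattice dimension and $d$ is the number of radix-$\nu$ digits. Key updates change neither (1) nor (2).

**Assumption 1.** The bounds may depend on $q$. The bound $K$ is a positive integer, and $K,L\le(1+\log q)^{C_0}$ for a constant $C_0$.

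In particular, the lattice dimension may grow polynomially in $\log q$.

### 2.3 Lattice Points in Convex Sets

We use Khinchin's flatness theorem; see [13].

**Lemma 1.** There is a constant $C_n$ with the following property. If a convex body $\mathcal B\subset\mathbb R^{1\times n}$ contains no integer point, then some $w\in\mathbb Z^n\setminus\{0\}$ satisfies $\max_{F\in\mathcal B}Fw-\min_{F\in\mathcal B}Fw\le C_n$.

The next lemma is a standard first-moment estimate.

**Lemma 2.** Let $n\ge2$, and let $\mathcal K\subset\mathbb R^n$ be a convex set containing the origin. For a random rotation $U$,
$$\Pr\big(U^\top w\in\mathcal K\text{ for some }w\in\mathbb Z^n\setminus\{0\}\big)\le(1+\sqrt n/2)^n\operatorname{vol}\mathcal K.$$

*Proof.* Let $\pi(r)$ be the fraction of the sphere of radius $r$ that lies in $\mathcal K$. This function is nonincreasing, and the probability is at most $\sum_{w\ne0}\pi(\|w\|)$. Put $c=1+\sqrt n/2$. Every point $x$ of the unit cube centered at $w\neq0$ satisfies $\|x\|\le c\|w\|$. Hence the sum is at most $\int\pi(\|x\|/c)\,dx=c^n\operatorname{vol}\mathcal K$. ∎

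## 3. Problem Description

### 3.1 Sampled Plant

Fix $A_p\in\mathbb R^{n\times n}$ and $B_p\in\mathbb R^n$ with $n\ge2$. Order the eigenvalues of $A_p$ so that $|\lambda_1|\ge\dots\ge|\lambda_n|$. The input is held for $\ell$ steps, and the state is measured in a frame $U\in SO(n)$. The controller thus sees
$$x(k+1)=Ax(k)+Bu(k),\qquad A=UA_p^\ell U^\top,\qquad B=U\sum_{i=0}^{\ell-1}A_p^iB_p. \tag{3}$$

**Assumption 2.** The pair $(A_p,B_p)$ is controllable, $A_p$ is invertible, and $|\lambda_1|>1$. Moreover, the plant is *nonresonant*: there is a constant $C$ such that $|(a/b)^\ell-1|\ge\ell^{-C}$ for all $\ell\ge2$ and all distinct $a,b\in\{1,\lambda_1,\dots,\lambda_n\}$ with $|a|=|b|$.

Nonresonance excludes sampling periods at which controllability is nearly lost. It holds trivially if all eigenvalues are positive. It also holds for almost every $A_p$, by the Borel–Cantelli lemma applied to the arguments of the complex eigenvalues. Integrators and repeated eigenvalues are allowed.

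Let $m$ be the number of eigenvalues outside the closed unit disc, and define
$$S_j:=\sum_{i=1}^j\log|\lambda_i|,\qquad h:=S_m,\qquad\alpha:=\frac1n\sum_{j=1}^{n-1}S_j^+,\qquad\bar\alpha:=\max_{1\le j\le n-1}S_j.$$
Then $M:=M(A)=2^{h\ell}$, and $0<\alpha\le(1-1/n)\bar\alpha<\bar\alpha\le h$.

### 3.2 Encoder and Decoder

A *design* consists of the moduli $t\le q$, a gain $F$, a constant $\gamma_0>0$, and a prescription for $\gamma_1(k)>0$. Following [1], the loop is closed by (1) and
$$\check F=\lceil\gamma_0F\rfloor,\qquad\check x(k)=\lceil\gamma_1(k)x(k)\rfloor,\qquad u(k)=\frac{v(k)}{\gamma_0\gamma_1(k)}.$$
We set $u(k)=0$ if $x(k)=0$, and write $\bar F:=\check F/\gamma_0$ and $\bar A:=A+B\bar F$.

**Definition 1.** A design is *admissible* if it has one of the following types.

- *Type A:* $t=q$, and $\gamma_1(k)$ is any function of $k$ and $x(0),\dots,x(k)$.
- *Type B:* $t\le q$, and for some $g>0$, every choice with $g\le\gamma_1(k)\|x(k)\|\le2g$ is permitted.

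Type A includes the design simulated in [1]. Type B permits a whole window of gains, as does [1, Theorem 1].

**Remark 1.** Some restriction is needed, because the real number $\gamma_1(k)$ is shared with the decoder and can itself carry the state. For a scalar plant, take $\check F=\pm1$, $\gamma_1=1/|x|$, $t=4$, and a constant $q$ large enough to remove the error in (1). Then $u=\bar Fx$ exactly, however unstable the plant is. Either noise (type A) or slack in the gain (type B) removes this effect.

### 3.3 Problem Statement

**Definition 2.** A design is *reliable* if the following hold for all errors satisfying (2) and all permitted gains $\gamma_1$. First, the origin is globally asymptotically stable. Second, $\check F\check x(k)$, $v(k)$, and all entries of $\check F$ and $\check x(k)$ are smaller than $t/2$ in absolute value. A design is *exact* if $\lceil te/q\rfloor=0$ for all errors satisfying (2).

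Let $t^*$ and $q^*$ be the least plaintext and ciphertext moduli of reliable admissible designs for (3). Let $q^*_{\rm ex}$ be the least ciphertext modulus among those that are also exact. All design parameters, including $F$, are optimized.

**Problem.** Determine the growth of $t^*$, $q^*$ and $q^*_{\rm ex}$ as $\ell\to\infty$.

For comparison, the conditions of [1, Theorem 1] include
$$\gamma_0>\frac{2}{\sqrt n\,h_0},\qquad\frac{h_1}{\|x(k)\|}<\gamma_1(k)<\frac{t-1}{2n\|\check F\|_\infty\|x(k)\|_\infty}. \tag{4}$$
They involve positive definite matrices with $A_c^\top PA_c-P=-Q$ and $\bar A^\top\bar P\bar A-\bar P=-\bar Q$, where $A_c=A+BF$. We use only the following consequences of [1, (7) and (8)]:
$$B^\top PB\,h_0^2+2\|A_c^\top PB\|h_0=\lambda_{\min}(Q),\qquad h_1\ge\frac{\sqrt n}2\|\bar F\|\sqrt{\frac{B^\top\bar PB}{\lambda_{\min}(\bar Q)}}. \tag{5}$$

## 4. Closed-Loop Error Analysis

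This section gives one sufficient and several necessary conditions for reliability. They hold for every controllable single-input pair $(A,B)$.

Write $\det(zI-A)=z^n+\sum_{j=1}^np_jz^{n-j}$. Define $y_1=B$ and $y_{j+1}=Ay_j+p_jB$. The vectors $y_1,\dots,y_n$ form a basis, $y_{n+1}=0$, and $\operatorname{adj}(zI-A)B=\sum_jy_jz^{n-j}$. Therefore,
$$\det(zI-A-BF)=z^n+\sum_{j=1}^nc_j(F)z^{n-j},\qquad c_j(F)=p_j-Fy_j. \tag{6}$$
If all roots of (6) lie in the closed unit disc, then $|c_j(F)|\le2^n$.

Let $\delta:=u-\bar Fx$ be the total input error, so that
$$\gamma_0\gamma_1\delta=\check F(\check x-\gamma_1x)+\lceil te/q\rfloor. \tag{7}$$
Since $\bar Ay_j=y_{j+1}-c_j(\bar F)B$, each trajectory has a scalar representation
$$x(k)=\sum_{j=1}^n\xi(k+1-j)\,y_j,\qquad\xi(k+1)+\sum_{j=1}^nc_j(\bar F)\,\xi(k+1-j)=\delta(k). \tag{8}$$
Put $\Sigma:=\sum_j\|y_j\|$.

### 4.1 A Sufficient Condition

**Lemma 3.** Let $\check F\ne0$ and $\bar e\ge(K+1)\|\check F\|_1+L$. A type B design is reliable, with exponential convergence, if
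$$\sum_j|c_j(\bar F)|+\frac{\bar e\,\Sigma}{\gamma_0g}<1,\qquad2g\|\check F\|+\bar e<\frac t2. \tag{9}$$
It is also exact if $q>2t\bar e$.

*Proof.* Since $e$ is an integer, $|\lceil te/q\rfloor|\le|e|$. Thus the right-hand side of (7) is at most $\bar e$ in absolute value, and $|\delta|\le\bar e\|x\|/(\gamma_0g)$. By (8),
$$|\xi(k+1)|\le r\max_{1\le j\le n}|\xi(k+1-j)|,$$
where $r<1$ is the left-hand side of the first inequality in (9). This gives exponential stability. Every integer listed in Definition 2 is at most $2g\|\check F\|+\bar e$ in absolute value. The last claim follows from $|e|\le\bar e$. ∎

### 4.2 Necessary Conditions

The next lemma is a form of the sector bound of [9, 10]. We include its proof because our inputs may depend on the entire history.

**Lemma 4.** Let $M=M(A)>1$ and $1/M\le\theta\le1$. Suppose that, after every history ending in a nonzero state, two inputs $u',u''$ can occur with $|u'-u''|\ge\theta|u'+u''|$. Then some trajectory does not converge to zero.

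*Proof.* Pass to the quotient by the invariant subspace of the eigenvalues in the closed unit disc. We may then assume that $A^{-1}$ is Schur stable and $|\det A|=M$. The matrix $X=\sum_{i\ge1}A^{-i}BB^\top(A^{-i})^\top$ is positive definite and satisfies $AXA^\top=X+BB^\top$. Taking determinants gives $B^\top X^{-1}B=M^2-1$.

Let $V(x)=x^\top X^{-1}x$. The Sherman–Morrison formula gives $V(x)=V(Ax)-(B^\top X^{-1}Ax)^2/M^2$. With $u_*=-B^\top X^{-1}Ax/(M^2-1)$, we obtain
$$V(Ax+Bu)-V(x)=(M^2-1)\big((u-u_*)^2-u_*^2/M^2\big).$$
For $\bar u=(u'+u'')/2$,
$$\max\{|u'-u_*|,|u''-u_*|\}=|\bar u-u_*|+\tfrac12|u'-u''|\ge\theta|\bar u-u_*|+\theta|\bar u|\ge|u_*|/M.$$
Hence one of the two inputs does not decrease $V$. Start with $V>0$ and select that input at every step. ∎

Reliability is a property of the quantized loop and does not by definition require $\bar A$ to be stable. The following lemma nevertheless bounds its characteristic polynomial.

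**Lemma 5.** Suppose that a trajectory with $x(0)=B$ is bounded and satisfies $|\delta(k)|\le\varepsilon\|x(k)\|$. Then $|c_j(\bar F)|\le(n+1)(2n+4)^n(1+\varepsilon\Sigma)$ for all $j$.

*Proof.* In (8), $\xi(0)=1$ and $\xi(k)=0$ for $k<0$. Set $\chi(z)=1+\sum_jc_j(\bar F)z^j$, $\Xi(z)=\sum_{k\ge0}\xi(k)z^k$ and $\Delta(z)=\sum_{k\ge0}\delta(k)z^k$. Then $\chi\Xi=1+z\Delta$ for $|z|<1$.

For $0<\rho<1$, let $\|\cdot\|_\rho$ be the root mean square on $|z|=\rho$. Parseval's identity and the triangle inequality give $\|\Xi\|_\rho\ge1$ and $\|\Delta\|_\rho\le\varepsilon\Sigma\|\Xi\|_\rho$. Hence
$$\min_{|z|=\rho}|\chi(z)|\le1+\varepsilon\Sigma.$$
Choose a minimizer on each circle $\rho=i/(n+2)$, $i=1,\dots,n+1$. These points lie in the unit disc and are at least $1/(n+2)$ apart. Lagrange interpolation of $\chi$ at them gives the bound. ∎

**Lemma 6.** Let $M=M(A)>1$. A reliable design has $\check F\ne0$.

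(a) If it has type A, then $q>2K\|\check F\|_1M$, and all eigenvalues of $\bar A$ lie in the closed unit disc.

(b) If it has type B, then $g>M/(8n)-2$ and $t>(2g-\sqrt n)\|\check F\|$. Moreover, the conclusion of Lemma 5 holds with $\varepsilon=\sqrt n\|\bar F\|/(2g)$.

*Proof.* If $\check F=0$, zero errors give zero input, so the loop is unstable.

(a) Take $\zeta=0$ and $\omega=\pm K\operatorname{sign}(\check F)^\top$. The two inputs are $(\check F\check x\pm K\|\check F\|_1)/(\gamma_0\gamma_1)$, and $|\check F\check x|<q/2$. They satisfy the inequality in Lemma 4 with $\theta=\min\{1,2K\|\check F\|_1/q\}$. Reliability forces $\theta<1/M$, which is the first claim.

Now regard $\delta$ as the input of the controllable pair $(\bar A,B)$. In (7), $|\check F(\check x-\gamma_1x)|\le\|\check F\|_1/2$. The same two errors therefore give values of $\delta$ with opposite signs, which satisfy the inequality with $\theta=1$. By Lemma 4, $M(\bar A)>1$ is impossible.

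(b) Set all encryption errors to zero. For $x\ne0$, the map $s\mapsto\lceil sx/\|x\|\rfloor$ has at most $n(g+1)$ jumps on $[g,2g]$. Put $J=n(g+1)+1$. There are $s',s''\in[g,2g]$ at distance $g/(2J)$ that give the same $\check x$. The corresponding inputs have the form $a/s'$ and $a/s''$, so
$$|u'-u''|=\frac{|s'-s''|}{s'+s''}|u'+u''|\ge\frac{|u'+u''|}{8J}.$$
Lemma 4 gives $8J>M$, and hence the bound on $g$.

At $x=\check F^\top$ with $\gamma_1=g/\|x\|$, we have $\check F\check x\ge(g-\sqrt n/2)\|\check F\|$. This gives the bound on $t$. Finally, (7) gives $|\delta|\le\sqrt n\|\bar F\|\|x\|/(2g)$, so Lemma 5 applies. ∎

## 5. Least Modulus for Reliability

### 5.1 Main Result

**Theorem 1.** Under Assumptions 1 and 2, the least moduli of reliable admissible designs for (3) satisfy the following as $\ell\to\infty$.

(i) For almost every $U\in SO(n)$,
$$\log t^*=(h+\alpha)\ell+O(\log\ell),\qquad\log q^*=(h+\alpha)\ell+O(\log\ell),$$
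$$\log q^*_{\rm ex}=(h+2\alpha)\ell+O(\log\ell).$$

(ii) For every $U$,
$$h\ell-O(\log\ell)\le\log q^*\le(h+\bar\alpha)\ell+O(\log\ell).$$
If $S_{n-1}>0$, then every $U$ in a residual subset of $SO(n)$ satisfies $\log q^*\ge(h+\bar\alpha)\ell-O(\log\ell)$ for infinitely many $\ell$.

(iii) For every $U$, any design that satisfies the Lyapunov conditions (4) has $\log t\ge2h\ell-O(1)$. This holds for all choices of $F$, $Q$ and $\bar Q$, whether or not the design is admissible.

For example, if all eigenvalues are unstable, then
$$h+\alpha=\sum_{i=1}^n\Big(2-\frac in\Big)\log|\lambda_i|.$$
The data-rate theorem gives every eigenvalue weight $1$, and the conditions (4) give it weight at least $2$.

### 5.2 Proof of Theorem 1

We first describe the shape of the set of stabilizing gains. Lemma 2 then excludes short integer gains. Lemmas 1 and 2 together produce an integer gain of nearly the excluded length. The last two parts treat the worst frames and the conditions (4).

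We write $a\lesssim b$ if $a\le\ell^Cb$ for all $\ell\ge\ell_0$, where $C$ and $\ell_0$ depend only on $A_p$, $B_p$ and $C_0$. They do not depend on $U$ or on the design. Below, $y_j$ is computed for $U=I$. In a general frame it becomes $Uy_j$, while $p_j$ and $\Sigma$ are unchanged.

#### 5.2.1 Shape of the stabilizing set

Let $(\mu_1,\dots,\mu_{n+1})=(\lambda_1,\dots,\lambda_m,1,\lambda_{m+1},\dots,\lambda_n)$, and put $D_j=|\mu_1\cdots\mu_j|^\ell$ for $1\le j\le n$. The largest of these numbers is $D_m=M$. The other $n-1$ are $2^{\ell S_1},\dots,2^{\ell S_{n-1}}$. Set $r_m=1$ and $r_j=\min\{1,1/D_j\}$ for $j\ne m$. Then
$$\prod_jr_j=2^{-n\alpha\ell},\qquad\min_jr_j=2^{-\bar\alpha\ell}. \tag{10}$$

**Lemma 7.** We have $|p_m|/M\to1$, $|p_j|\lesssim M$ and $\Sigma\lesssim M$. For large $\ell$ there is a real matrix $Z=[z_1\ \cdots\ z_n]$, independent of $U$, with $\|Z\|\lesssim1$ and $\|Z^{-1}\|\lesssim1$, such that
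$$c_m(F)=p_m(1-FUz_m),\qquad c_j(F)=\frac{p_j}{p_m}c_m(F)-D_j\,FUz_j\quad(j\ne m). \tag{11}$$

*Proof.* It suffices to treat $U=I$. Up to sign, $p_m$ is the $m$th elementary symmetric function of $\lambda_1^\ell,\dots,\lambda_n^\ell$. One of its terms has modulus $M$, and all others are exponentially smaller. Thus $|p_m|/M\to1$.

The matrix $H=\begin{bmatrix}A_p&B_p\\0&1\end{bmatrix}$ has eigenvalues $\mu_i$, and
$$A+BF=\begin{bmatrix}I&0\end{bmatrix}H^\ell\begin{bmatrix}I\\F\end{bmatrix}.$$
Let $\Lambda^j$ denote the $j$th compound matrix, which is multiplicative. Then $c_j(F)=(-1)^j\operatorname{tr}\Lambda^j(A+BF)$. The spectral radius of $\Lambda^jH$ is $|\mu_1\cdots\mu_j|$, so its Jordan form gives $\|(\Lambda^jH)^\ell\|\lesssim D_j$. Hence $|c_j(F)|\lesssim D_j$ uniformly for $\|F\|\le1$. By (6),
$$|p_j|\lesssim D_j,\qquad\|y_j\|\lesssim D_j. \tag{12}$$

Next, put $\Phi(a,b)=\sum_{i=0}^{\ell-1}a^ib^{\ell-1-i}$. We claim that
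$$\det[y_1\ \cdots\ y_n]=\det[B_p\ A_pB_p\ \cdots\ A_p^{n-1}B_p]\prod_{1\le i<j\le n+1}\Phi(\mu_i,\mu_j). \tag{13}$$
The left-hand side equals $\det[B\ AB\ \cdots\ A^{n-1}B]$. Factoring out $\sum_{i<\ell}A_p^i$ contributes $\prod_i\Phi(\lambda_i,1)$. If the $\lambda_i$ are distinct, the Vandermonde formula gives the remaining factors. The general case follows by continuity.

For $i<j$ we have $|\Phi(\mu_i,\mu_j)|\gtrsim|\mu_i|^\ell$. Indeed, $\Phi(a,a)=\ell a^{\ell-1}$, while $\Phi(a,b)=(a^\ell-b^\ell)/(a-b)$ for $a\ne b$. The latter case is immediate if $|a|>|b|$ and follows from nonresonance if $|a|=|b|$. Controllability and (13) now give $|\det[y_1\ \cdots\ y_n]|\gtrsim\prod_jD_j$.

Define $z_m=y_m/p_m$ and $z_j=(y_j-p_jz_m)/D_j$ for $j\ne m$. Then (11) follows from (6). By (12), $\|Z\|\lesssim1$. The determinant bound gives $|\det Z|\gtrsim1$, so Cramer's rule gives $\|Z^{-1}\|\lesssim1$. ∎

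**Lemma 8.** Every reliable admissible design satisfies
$$t\gtrsim M\|\check F\|,\qquad|\check FUz_j|\lesssim\|\check F\|/D_j\quad(j\ne m). \tag{14}$$

*Proof.* The first bound follows from Lemma 6. That lemma also gives $|c_j(\bar F)|\lesssim1+\|\bar F\|$, where for type B we use $\Sigma\lesssim M\lesssim g$. The first identity in (11) implies
$$1\le|\bar FUz_m|+|c_m(\bar F)/p_m|\lesssim\|\bar F\|+1/M.$$
Since $M$ grows exponentially, $\|\bar F\|\gtrsim1$. Thus $|c_j(\bar F)|\lesssim\|\bar F\|$ for all $j$. The second identity in (11) gives $D_j|\bar FUz_j|\lesssim\|\bar F\|$. Multiplying by $\gamma_0$ completes the proof. ∎

Since $\|\check F\|\ge1$, this already proves the lower bound $h\ell-O(\log\ell)$ in (ii).

#### 5.2.2 Lower bounds for almost every frame

Suppose that a reliable admissible design has $\|\check F\|\le N$. By (14) and $\|Z\|\lesssim1$, the vector $U^\top\check F^\top$ lies in
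$$\mathcal K=\{f\in\mathbb R^n:\ |f^\top z_j|\le\ell^CNr_j\text{ for all }j\}$$
for a fixed $C$. This set does not depend on $U$. By (10), $\operatorname{vol}\mathcal K\lesssim N^n2^{-n\alpha\ell}$.

Take $N=\ell^{-C'}2^{\alpha\ell}$ with $C'$ large enough that $\operatorname{vol}\mathcal K\le\ell^{-2}$. Apply Lemma 2 and the Borel–Cantelli lemma. For almost every $U$ and all sufficiently large $\ell$, every reliable admissible design has $\|\check F\|>N$. By (14),
$$\log q\ge\log t\ge(h+\alpha)\ell-O(\log\ell).$$
An exact design must also round the error $e=K\|\check F\|_1$ to zero. This requires $q\ge2t\|\check F\|_1$, and hence $\log q\ge(h+2\alpha)\ell-O(\log\ell)$.

#### 5.2.3 Construction of reliable designs

For $N\ge1$, consider the box of gains
$$\mathcal B=\Big\{F:\ |FUz_m-2N|\le N,\quad|FUz_j|\le\frac{Nr_j}{4n}\ \ (j\ne m)\Big\}.$$
Suppose that $\mathcal B$ contains no integer point. Take $w$ from Lemma 1 and write $U^\top w=Z\beta$. Since $Fw=\sum_j\beta_jFUz_j$, the range of $Fw$ over $\mathcal B$ has length at least $\frac N{2n}\sum_jr_j|\beta_j|$. Consequently,
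$$U^\top w\in\mathcal K':=\{Z\beta:\ |\beta_j|\le2nC_n/(Nr_j)\text{ for all }j\}.$$
By (10), either of the following choices excludes this, with $C'$ sufficiently large.

- If $N=\ell^{C'}2^{\alpha\ell}$, then $\operatorname{vol}\mathcal K'\le\ell^{-2}$. By Lemma 2 and the Borel–Cantelli lemma, $\mathcal B$ contains an integer point for almost every $U$ and all sufficiently large $\ell$.
- If $N=\ell^{C'}2^{\bar\alpha\ell}$, then $\mathcal K'$ lies in the open unit ball. Thus $\mathcal B$ contains an integer point for every $U$ and all large $\ell$.

In either case, let $\check F$ be such a point. Set $\gamma_0=\check FUz_m\in[N,3N]$ and $F=\bar F=\check F/\gamma_0$. Since $\|Z^{-1}\|\lesssim1$, we have $\|\check F\|\lesssim N$. By (11), $c_m(\bar F)=0$ and $|c_j(\bar F)|\le D_jr_j/(4n)\le1/(4n)$ for $j\ne m$.

For every $q\le2^{4h\ell}$, Assumption 1 bounds $K$ and $L$ by $\bar K:=(1+4h\ell)^{C_0}$. Put
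$$\bar e=(\bar K+1)\|\check F\|_1+\bar K\lesssim N,\qquad g=4\bar e\,\Sigma/\gamma_0\lesssim M.$$
Let $t$ be the least power of two above $4g\|\check F\|+2\bar e$. Then (9) holds and $t\lesssim MN$.

Take $q=t$. For an exact design, take instead the least power of two above $2t\bar e$, which satisfies $q\lesssim MN^2$. Both choices are below $2^{4h\ell}$ for large $\ell$, so the bound $\bar K$ is valid and Lemma 3 applies. This completes (i) and proves the upper bound in (ii).

#### 5.2.4 Worst frames

Assume $S_{n-1}>0$. The sequence $0,S_1,\dots,S_{n-1}$ is concave, so every $D_j$ grows exponentially. Choose $i\ne m$ with $D_i=2^{\bar\alpha\ell}$.

We have $\|\check F\|\lesssim\max_j|\check FUz_j|$. For a reliable admissible design and large $\ell$, (14) shows that only $j=m$ can attain this maximum. Hence, for a fixed $C$,
$$|\check FUz_i|\le\ell^C\|\check F\|/D_i,\qquad|\check FUz_m|\ge\ell^{-C}\|\check F\|. \tag{15}$$
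Put $b=z_i+2\ell^{2C}z_m/D_i$. Then $\|b\|\gtrsim1$, because $Z^{-1}b$ has an entry equal to $1$. Every nonzero row $\check F$ satisfying (15) obeys
$$0<|\check FUb|\lesssim\|\check F\|/D_i.$$
Suppose that $Ub=sw$ for a real $s$ and an integer vector $w$ with $\|w\|\le\ell$. If $\check F$ is an integer row, then $\check Fw$ is a nonzero integer. Thus $|\check FUb|\ge|s|\gtrsim1$, and so $\|\check F\|>\ell^{-C'}D_i$ for a fixed $C'$.

Let $\mathcal G_\ell$ be the set of $U$ for which no integer row with $0<\|\check F\|\le\ell^{-C'}D_i$ satisfies (15). It is the complement of finitely many closed sets, so it is open. It contains every $U$ that aligns $b$ with an integer vector of norm at most $\ell$.

The directions of these integer vectors become uniformly dense in the sphere. Hence the distance from any rotation to $\mathcal G_\ell$ tends to zero. It follows that $\bigcap_{\ell'}\bigcup_{\ell\ge\ell'}\mathcal G_\ell$ is residual. For $U\in\mathcal G_\ell$, (14) gives $q^*\gtrsim MD_i=2^{(h+\bar\alpha)\ell}$. This completes (ii).

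#### 5.2.5 Modulus required by the Lyapunov conditions

Here $c$ denotes positive constants depending only on $n$, and $\ell$ is large. Both $A_c$ and $\bar A$ are Schur stable. By (6),
$$\min\{\|F\|,\|\bar F\|\}\,\|y_m\|\ge|p_m|-2^n\ge M/2. \tag{16}$$
If a row $E$ has $\|E\|<h_0$, then (5) gives $(A_c+BE)^\top P(A_c+BE)\prec P$. So $F+E$ is also stabilizing, and $|EUy_m|=|c_m(F)-c_m(F+E)|\le2^{n+1}$. Therefore $h_0\|y_m\|\le2^{n+1}$. With (4) and (16), this yields
$$\|\check F\|\ge\gamma_0\|F\|-\sqrt n/2\ge cM.$$

Next, $Uy_m=\bar A^{m-1}B+\sum_{j=1}^{m-1}c_j(\bar F)\bar A^{m-1-j}B$. Also, $B^\top\bar PB\ge\lambda_{\min}(\bar Q)\sum_{k\ge0}\|\bar A^kB\|^2$. Hence (5) and (16) give $h_1\ge c\|\bar F\|\|y_m\|\ge cM$.

The range of $\gamma_1$ in (4) is nonempty at a nonzero state only if $t>2h_1\|\check F\|$. Thus $t\ge cM^2$, which proves (iii) and completes the proof of Theorem 1. ∎

**Remark 2.** Part (i) measures the benefit of letting encryption errors reach the plant, as in [1], rather than removing them, as in [7]. For almost every frame, it is $\alpha\ell+O(\log\ell)$ bits of ciphertext modulus.

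**Remark 3.** For type B designs, the lower bound on $t$ was proved with all encryption errors equal to zero. It therefore holds for any cryptosystem that evaluates $\check F\check x$ exactly without overflow.

## 6. Numerical Example

This section applies the finite bounds of Section 4 to an inverted pendulum. All values follow from the formulas below; no simulation is involved.

### 6.1 Example Setup

Consider $\ddot\vartheta=\Omega^2\vartheta+u$ with state $(\vartheta,\dot\vartheta)$ and sampling period $T$. Put $M=e^{\Omega T}$, $c=\cosh\Omega T$, $s=\sinh\Omega T$ and $\tau=(M-1)/(M+1)$. Then $p_1=-2c$, $p_2=1$, and
$$y_1=\begin{bmatrix}(c-1)/\Omega^2\\s/\Omega\end{bmatrix},\qquad y_2=\begin{bmatrix}(c-1)/\Omega^2\\-s/\Omega\end{bmatrix}.$$
For $\check F=-[a\ \ b]$, set $\phi=a(c-1)/(\Omega^2\gamma_0)$ and $\psi=bs/(\Omega\gamma_0)$. By (6), $c_1=\phi+\psi-2c$ and $c_2=1+\phi-\psi$.

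The poles of $\bar A$ lie in the closed unit disc exactly when $c-1\le\phi\le\psi\le c+1$. This requires $a,b>0$ and
$$\Omega\tau\le a/b\le\Omega/\tau. \tag{17}$$

We use the encryption parameters of [1, Section 6], which give $t=q=2^{40}$, $K=24$ and $L=30720$. The period is chosen so that $M=2^{20}$. This very slow sampling brings the 40-bit modulus close to its limit. In the constructions, $\gamma_0$ is chosen so that $c_1=0$.

### 6.2 Results

*Case $\Omega=1$.* Take $(a,b)=(1,1)$ and $g=2^{36}$. Then $\gamma_0>0.99$, $c_2=-M^{-2}$, $\Sigma<\sqrt2M$ and $\bar e=30770$. The left-hand sides in (9) are below $0.68$ and $2^{38}$, so the design is reliable. The same integer gain works for all large $M$ with $q\lesssim M$. Thus the rate $h$ in Theorem 1(ii) can be attained.

*Case $\Omega=1+2^{-18}$.* Now (17) gives $1<a/b<1+7/M$, so $a>b>M/7$. By Lemma 6(a), every reliable design with $t=q$ needs
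$$q>48\cdot\tfrac27M^2>2^{43}.$$
This pendulum has the same sampled eigenvalues as the first, and $\Omega$ differs by less than four parts per million. Yet no choice of $F$, $\gamma_0$ and update rule for $\gamma_1$ makes it reliable with $t=q=2^{40}$.

*Case $\Omega=\sqrt2$.* Take the continued-fraction convergent $(a,b)=(1393,985)$ and $g=140M$. Then $\gamma_0>696$, $|c_2|<0.14$, $\Sigma<0.867M$ and $\bar e=90170$. The left-hand sides in (9) are below $0.95$ and $478000M<2^{39}$. The design is therefore reliable with $t=q=2^{40}$.

The conditions (4) do not reach this modulus. The second entries of the stabilizing gains fill an interval of length $2\sqrt2/s$. Hence $h_0\le\sqrt2/s$, and (4) gives $\gamma_0>s$. Every stabilizing gain has $\|F\|_1>3.4$, so $\|\check F\|_1>3\cdot2^{19}$. By Lemma 6(a), a reliable design satisfying (4) with $t=q$ needs $q>2^{46}$.

## 7. Conclusion

This study determined how the modulus of reliable encrypted state feedback must grow with the sampling period, for admissible designs under Assumptions 1 and 2. In almost every frame, the rate is $h+\alpha$ bits per held step, and it is $h+2\alpha$ under exact decryption. The Lyapunov conditions of [1] require at least $2h$. They can thus be improved by an exponential factor in the modulus, but in almost every frame the data-rate bound $h$ cannot be reached.

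The results concern one input, a fixed encoded gain, one quantization gain shared by all state coordinates, and worst-case errors. Multiple inputs, time-varying encoded gains, stochastic notions of stability, and the worst frames when $S_{n-1}\le0$ are not treated here.

## References

[1] J. Park and K. Kogiso, "Analysis of dynamic-key LWE-based encrypted control systems for asymptotic stability and numerical safety," arXiv:2608.25255, 2026.

[2] K. Kogiso and T. Fujita, "Cyber-security enhancement of networked control systems using homomorphic encryption," in *Proc. IEEE Conf. Decision and Control*, pp. 6836–6843, 2015.

[3] Y. Jang, "Co-design of cryptographic parameters and delay-aware feedback gain for encrypted control systems," arXiv:2604.14774, 2026.

[4] M. Kishida, "Encrypted control system with quantizer," arXiv:1807.06717, 2018.

[5] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Automatic Control*, vol. 45, no. 7, pp. 1279–1289, 2000.

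[6] J. Kim, H. Shim, and K. Han, "Dynamic controller that operates over homomorphically encrypted data for infinite time horizon," *IEEE Trans. Automatic Control*, vol. 68, no. 2, pp. 660–672, 2023.

[7] J. Park and K. Kogiso, "Dynamic-key post-quantum encrypted control against system identification attacks," arXiv:2604.23564, 2026.

[8] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Automatic Control*, vol. 49, no. 7, pp. 1056–1068, 2004.

[9] N. Elia and S. K. Mitter, "Stabilization of linear systems with limited information," *IEEE Trans. Automatic Control*, vol. 46, no. 9, pp. 1384–1400, 2001.

[10] M. Fu and L. Xie, "The sector bound approach to quantized feedback control," *IEEE Trans. Automatic Control*, vol. 50, no. 11, pp. 1698–1711, 2005.

[11] J. Skaf and S. P. Boyd, "Controller coefficient truncation using Lyapunov performance certificate," *Int. J. Robust and Nonlinear Control*, doi:10.1002/rnc.1577, 2010.

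[12] Z. Liu, "Computational complexity of static output feedback stabilization," arXiv:2610.00390, 2026.

[13] R. Kannan and L. Lovász, "Covering minima and lattice-point-free convex bodies," *Annals of Mathematics*, vol. 128, no. 3, pp. 577–602, 1988.
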